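\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumptions}{Assumptions}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\hP}{\widehat{\mathbb P}}
\newcommand{\hJ}{\widehat J}
\newcommand{\UU}{\mathbb U}
\newcommand{\DD}{\mathbb D}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\fF}{\mathfrak F}
\newcommand{\fE}{\mathfrak E}
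\newcommand{\fU}{\mathfrak U}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Approximate Nash Equilibria of Stochastic Differential Games with Shared Noisy Sensors via Girsanov's Measure Transformation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study finite-horizon, general-sum stochastic differential games in which each player is a team of one or more control stations. Each station reads, without delay, a fixed subset of finitely many sensors with independent Brownian noises. The subsets may overlap in any way. The actions may enter the drift, the possibly degenerate diffusion coefficient, and the sensors. We assume compact action sets, continuous data, Lipschitz state dynamics, bounded sensor drifts, and costs of polynomial growth with a matching moment of the initial state.

We prove that an $\eps$-Nash equilibrium in mixed strategies exists for every $\eps>0$. Pure strategies suffice if each player has a sensor that all of its stations, and no others, read. No Isaacs, convexity or separability condition is needed.

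We also prove that the limits of $\eps$-equilibrium pay-offs, as $\eps\to0$, are exactly the limits of approximate equilibrium pay-offs of the time-sampled games. The sampled equilibria themselves can remain far from equilibrium in continuous time, as an example shows. The proof rebuilds them from independent phases, Brownian motions and lotteries, each attached to a set of sensors.
\end{abstract}

\section{Introduction}

In a decentralized decision system, several control stations act on one plant, each using its own measurements. Witsenhausen \cite{W} showed in discrete time that a change of measure can remove the influence of the decisions on the measurements. Charalambous and Ahmed \cite{CA} carried this reduction to continuous time by Girsanov's theorem. They studied teams, whose stations have a common cost, and proposed to apply the reduction to Nash equilibria of differently informed players \cite[Remark~1 and (F2)]{CA}. Their proposal concerns optimality conditions. Here we ask the prior question of whether such games have equilibria, even approximate ones.

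The classical results on general-sum stochastic differential games give the players much more information. In \cite{BG,HLP} they observe the state, and the data are additive in the actions or satisfy an Isaacs-type condition. In \cite{BCR} they observe and punish each other's controls, again under an Isaacs condition. The games with asymmetric information in \cite{CR,BQRX} are zero-sum. Pradhan and Y\"uksel \cite{PY} prove existence and discrete-time approximation results under noisy decentralized information, but with a common cost. Sannikov \cite{San} analyzes repeated games with a public Brownian signal. The passage from discrete to continuous time is studied under public monitoring in \cite{FL,SS}, and for games with finitely many states in \cite{Ney,Sor}. To our knowledge, these results do not yield equilibria when a hidden controlled state is watched through overlapping sets of sensors.

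The change of measure alone does not settle the question. It produces a Bayesian game, but the absolute continuity condition of Milgrom and Weber \cite{MW} fails when a sensor is shared. General Bayesian games can lack even approximate equilibria \cite{ST}. Time discretization does not settle it directly either. A player who sees a shared sensor between two sampling instants can alter statistics of the samples that no sampled strategy can influence appreciably.

We consider the system
\begin{align}
dy(t)&=h(t,x(t),u_t)\,dt+dB^u(t),\label{obs}\\
dx(t)&=f(t,x(t),u_t)\,dt+\sigma(t,x(t),u_t)\,dy(t),\qquad x(0)=x_0,\label{state}\\
J^i(u)&=\E^u\Big\{\int_0^T\ell^i(t,x(t),u_t)\,dt+\varphi^i(x(T))\Big\},\qquad i=1,\dots,N.\label{cost}
\end{align}
The coordinates of $y$ are called sensors, and each station reads a fixed subset of them. State noise is modeled by coordinates that nobody reads. Under the compactness, continuity and growth conditions of Assumptions~\ref{main}, our results are the following.

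{\bf (1)} For every $\eps>0$ there is an $\eps$-Nash equilibrium in mixed strategies. If every player has a private sensor read by all of its stations, there is one in pure strategies (Theorem~\ref{exist}).

{\bf (2)} Every profile of a finely sampled game can be replaced by a continuous-time profile with nearly the same costs, in which deviations gain hardly more than they did in the sampled game (Theorem~\ref{transfer}). Hence the sampled and continuous-time games have the same limits of approximate equilibrium pay-offs (Corollary~\ref{payoffs}).

{\bf (3)} The replacement in (2) cannot be omitted, even with a single public sensor (Example~\ref{ex}).

The main tool is a representation of sequences of decentralized strategies (Theorem~\ref{rep}). In the limit, and up to a small error, they are functions of three kinds of variables: rapidly oscillating signs, the Brownian motions obtained by integrating these signs against the sensors, and finitely many lotteries. Each variable belongs to a set of sensors. We keep the functions, but draw the lotteries in time intervals too short for a bounded drift to affect them. Applying the representation a second time turns each deviation from the new profile into a deviation from the old one.

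Several ideas are borrowed. Decomposing an ultraproduct along subsets of independent coordinates is the method of Elek and Szegedy \cite{ES} for hypergraph limits, and is related to the Aldous--Hoover representation \cite{Ald}. Our version must also respect causality and stochastic integrals. Copying processes between Loeb spaces goes back to Hoover and Keisler \cite{HK}. That limits of equilibria call for public lotteries was observed by Harris, Reny and Robson \cite{HRR}. From \cite{CA} we use only the formulation.

Section~\ref{form} defines the game and reduces its costs to functions of finitely many statistics. Section~\ref{sampled} treats the sampled games. Section~\ref{limit} proves the representation, and Section~\ref{results} proves the main results. Section~\ref{concl} lists what remains open.

\section{Stochastic Differential Games with Shared Sensors}\label{form}

\subsection{The Game Under the Reference Probability Space}

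Under the reference measure $\PP$, let $y=(y^j)_{j\in\DD}$, $\DD=\{1,\dots,d\}$, be the canonical Brownian motion on $[0,T]$, and let $x_0$ be an independent random vector. For a set $U$ of sensors put
\[
\cG^U_t=\sigma\{y^j(s):j\in U,\ s\le t\}.
\]
These $\sigma$-algebras are not completed, so sensor paths can be frozen in any measurable function. We write $\mu=\PP\times dt/T$.

There are finitely many stations. Station $a$ has an action set $\mathbb A^a$ and reads the sensors in $S_a\subseteq\DD$. The stations are partitioned among $N$ players.

\begin{definition}[Admissible and sampled strategies]
A strategy of station $a$ is an $\mathbb A^a$-valued $(\cG^{S_a}_t)$-predictable process $u^a$. Put $\delta_n=T/n$. The strategy is \emph{$n$-sampled} if, on each interval $(l\delta_n,(l+1)\delta_n]$, it equals a Borel function of the samples $y^j(k\delta_n)$, $j\in S_a$, $k\le l$. A strategy of a player consists of a strategy for each of its stations. We denote by $\UU^i,\UU^i_n$ the admissible and $n$-sampled strategies of player $i$, and by $\UU,\UU_n$ the corresponding profiles.
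\end{definition}

\begin{assumptions}[Main assumptions]\label{main}\
\begin{description}
\item[(A1)] The action sets are nonempty compact metric spaces.
\item[(A2)] The maps $f,\sigma,h,\ell^i,\varphi^i$ are continuous, and $h$ is bounded.
\item[(A3)] The maps $f,\sigma$ are Lipschitz in $x$, uniformly in time and actions.
\item[(A4)] For some $p\ge1$ and $K$, we have $|\ell^i|+|\varphi^i|\le K(1+|x|^p)$ and $\E|x_0|^p<\infty$.
\end{description}
\end{assumptions}

For $u\in\UU$, equation \eqref{state} has a unique strong solution under $\PP$. Define
\[
\frac{d\PP^u}{d\PP}=\Lambda^u=\exp\Big\{\int_0^Th(t,x(t),u_t)\cdot dy(t)-\frac12\int_0^T|h(t,x(t),u_t)|^2dt\Big\}.
\]
By Girsanov's theorem, \eqref{obs} holds with a $\PP^u$-Brownian motion $B^u$. Player $i$ minimizes \eqref{cost}. We write $J=(J^1,\dots,J^N)$ and use the maximum norm on $\mathbb R^N$.

\begin{problem}[Approximate Nash equilibrium]
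Define the \emph{regret} of $u\in\UU$, and the sampled regret of $u\in\UU_n$, by
\[
R(u)=\max_i\sup_{v\in\UU^i}\{J^i(u)-J^i(v,u^{-i})\},\qquad
R_n(u)=\max_i\sup_{v\in\UU^i_n}\{J^i(u)-J^i(v,u^{-i})\}.
\]
Given $\eps>0$, find an \emph{$\eps$-Nash equilibrium}, that is, a profile with $R(u)\le\eps$.
\end{problem}

A deviating player may change the strategies of all its stations at once. For existence in pure strategies we need one more condition.

\begin{assumptions}[Private sensors]\label{private}
Each player has a sensor that is read by all of its stations and by no other station.
\end{assumptions}

One can always meet this condition by giving each player an extra sensor that does not enter the coefficients and has zero drift. We call the strategies of this enlarged game \emph{mixed}. Freezing the extra path gives a strategy of the original game, so a mixed strategy is a private lottery over pure ones.

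\begin{remark}[Special cases]
The system of \cite{CA}, with coefficients continuous in time, is obtained by normalizing the observation noises and listing the state noise $W$ among the coordinates of $y$. These coordinates are unread and have zero drift, and the other columns of $\sigma$ vanish. Equal sets $S_a$ give public monitoring of a hidden state. Taking $h=0$ and $S_a=\DD$ gives open-loop games with controlled volatility. Taking the $S_a$ to be neighborhoods in a graph gives network games with local measurements.
\end{remark}

\subsection{Reduction to Elementary Games}

Suppose that the action sets are finite, and fix a finite grid in $[0,T]$, called the \emph{pay-off grid}. Let $Z(u)$ be the vector of all integrals
\[
\int_I\one\{u_t=\xi\}\,dt,\qquad \int_I\one\{u_t=\xi\}\,dy^j(t),
\]
where $I$ is a cell of the grid, $\xi$ is a joint action, and $j\in\DD$. A game is \emph{elementary} if its costs have the form $J^i(u)=\E\Psi^i(Z(u))$ with $\Psi^i$ bounded and Lipschitz.

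\begin{lemma}[Uniform approximation]\label{elem}
Let Assumptions~\ref{main} hold and let $\eps>0$. There are Borel retractions $\pi^a$ of $\mathbb A^a$ onto finite subsets, and an elementary game $\widetilde J$ with these finite action sets, such that $|J(u)-\widetilde J(\pi u)|\le\eps$ for all $u\in\UU$.
\end{lemma}

\begin{proof}
Given $x_0=z$, the expected costs are bounded in absolute value by $C(1+|z|^p)$, uniformly in $u$. We may therefore assume that $x_0$ is bounded.

Take a grid of mesh at most $\eta$, and retractions that move points by at most $\eta$. Define an Euler state $\bar x$, a density $\bar\Lambda$ and total costs by evaluating $f,\sigma,h,\ell^i$ at $(\underline t,\bar x(\underline t),\pi u_t)$ and $\varphi^i$ at $\bar x(T)$. Here $\underline t$ is the last grid point before $t$. The variables $\sup_t|x(t)|$, $\sup_t|\bar x(t)|$, $\Lambda^u$ and $\bar\Lambda$ have moments of every order, bounded uniformly in $u$ and $\eta$.

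The coefficients are uniformly continuous on compact sets. Doob's and Gronwall's inequalities thus give $\E\sup_t|x(t)-\bar x(t)|^2\to0$ as $\eta\to0$, uniformly in $u$. It follows that $\log\Lambda^u-\log\bar\Lambda$ and the differences of the total costs tend to zero in probability, uniformly in $u$. By the moment bounds, the density-weighted costs differ by $o(1)$ in $L^1$, again uniformly.

Fix a small $\eta$. By induction over the grid, each weighted Euler cost is a continuous function of $(x_0,Z(\pi u))$. Both this cost and $Z(\pi u)$ are bounded in $L^2$ uniformly in $u$. Multiplying by a continuous cutoff in $Z$ with large compact support therefore causes a uniformly small error. Integrate out $x_0$, and approximate the resulting compactly supported continuous function uniformly by a bounded Lipschitz one.
\end{proof}

The map $\pi$ sends admissible and sampled strategies onto those of the elementary game. So it changes $R$ and $R_n$ by at most $2\eps$. It therefore suffices to prove Lemmas~\ref{dense} and~\ref{nash} and Theorem~\ref{transfer} for elementary games, and we do so.

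In an elementary game, It\^o's isometry gives
\begin{equation}\label{lip}
|J(u)-J(u')|\le C\,\mu(u\ne u')^{1/2}
\end{equation}
for all predictable $u,u'$. Let $J_n$ be the cost obtained by rounding each point of the pay-off grid up to a \emph{positive} multiple of $\delta_n$. The same isometry gives
\begin{equation}\label{round}
|J(u)-J_n(u)|\le Cn^{-1/2}.
\end{equation}
If the actions are constant on the $n$ steps, the statistics in $J_n$ depend only on the actions and the sensor increments of steps $2,\dots,n$.

\section{Equilibria of the Sampled Games}\label{sampled}

We first show that a fixed profile can be sampled, and that sampled games have approximate equilibria.

\begin{lemma}[Sampling a fixed profile]\label{dense}
Let Assumptions~\ref{main} hold, and let $u\in\UU$ and $\eps>0$. For every large $n$ there is $u_n\in\UU_n$ with
\[
|J(u_n)-J(u)|\le\eps,\qquad R_n(u_n)\le R(u_n)\le R(u)+\eps.
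\]
\end{lemma}

\begin{proof}
Outside a set of small $\mu$-measure, $u^a$ is a function of finitely many events $\{t>s'\}$ and $\{y^j(s)>c,\ t>s'\}$, where $j\in S_a$ and $0<s\le s'$. Round $s$ down and $s'$ up to multiples of $\delta_n$. This gives an $n$-sampled strategy, and changes each event by a set whose measure tends to zero. Now apply \eqref{lip}. The bound persists when the same deviation is substituted in both profiles, so it also controls the regret.
\end{proof}

\begin{lemma}[Sampled equilibria]\label{nash}
Under Assumptions~\ref{main} and~\ref{private}, $\inf_{u\in\UU_n}R_n(u)\to0$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Fix $n$. In the statistics defining $J_n$, replace each sensor increment by a finite-valued function of it. If this quantization is fine enough, the costs change by at most $1/n$ on all of $\UU_n$.

Consider the finite game with these costs in which a station sees the past quantized increments of its sensors from step $2$ onward. It has a mixed equilibrium by Nash's theorem \cite{Nash}. Let each player use fixed actions in step $1$, and draw its pure strategy of the finite game from the first increment of its private sensor. This defines $u\in\UU_n$.

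Let $v\in\UU^i_n$. Represent each increment of steps $2,\dots,n$ as a Borel function of its quantized value and its own independent uniform variable. Freeze these uniform variables and the first increments of all sensors that player $i$ reads. The frozen variables are jointly independent of the quantized increments and the other players' draws. After freezing, $v$ is a pure strategy of the finite game, so it gains nothing there. By \eqref{round}, $R_n(u)=O(n^{-1/2})$.
\end{proof}

The next example shows that small $R_n$ does not imply small $R$.

\begin{example}[A manipulable lottery]\label{ex}
Let $T=2$. Three players, each with one station, read one sensor $dy=u^1dt+dB^u$. Take $u^1\in[-1,1]$ and $u^2,u^3\in\{0,1\}$, with
\[
\ell^1=u^2,\qquad \ell^2=\ell^3=|u^2-u^3|,\qquad\varphi^i=0.
\]
For $n=2q$ put
\[
\xi_l=\sqrt q\,\big(y(l/q)-y((l-1)/q)\big),\qquad Q=(2q)^{-1/2}\sum_{l=1}^q(\xi_l^2-1).
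\]
Let $u_n$ be the profile $u^1=0$, $u^2_t=u^3_t=\one\{t>1,\ Q<0\}$. Players 2 and 3 have no regret, and the cost of player 1 is the probability that $Q<0$.

Under a sampled deviation of player 1, $\xi_l=g_l+q^{-1/2}a_l$, where the $g_l$ are independent standard normal variables and $a_l\in[-1,1]$ is predictable. Thus $Q$ differs from $(2q)^{-1/2}\sum(g_l^2-1)$ by $O(q^{-1/2})$ in $L^2$. The cost tends to $1/2$ uniformly over such deviations, so $R_n(u_n)\to0$.

Now let player 1 use $\operatorname{sign}(y(t)-y(\underline t))$, where $\underline t$ is the last sampling instant before $t$. The $\xi_l$ are then independent and identically distributed, and their moments converge to the standard normal ones. It\^o's formula gives
\[
\E^u\xi_1^2-1=2q\int_0^{1/q}\E^u|y(s)|\,ds=\tfrac43\sqrt{2/\pi}\;q^{-1/2}+O(q^{-1}).
\]
Hence $Q$ converges in law to a normal variable with mean $4/(3\sqrt\pi)$ and variance $1$. Such a variable is negative with probability less than $0.23$. Therefore $\liminf R(u_n)>1/4$.
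\end{example}

In this example the remedy is to replace $Q$ by a coin drawn from a very short piece of the public signal. In general, a statistic may serve partly as a lottery and partly as information, and different stations may know different parts of it. The next section separates these roles.

\section{Representation of Sequences of Decentralized Strategies}\label{limit}

Fix an elementary game. Adjoin a \emph{spare sensor} $y^0$, an independent Brownian motion that nobody reads and that does not enter $Z$. Put $\DD_0=\DD\cup\{0\}$. The letters $U,V$ denote subsets of $\DD_0$, called \emph{levels}. From now on $\Omega$ is the path space of $(y^j)_{j\in\DD_0}$.

\subsection{The Limit Probability Space}

Fix a nonprincipal ultrafilter $\fU$ on $\mathbb N$. Let $(\widehat\Omega,\hP)$ be the ultrapower of $(\Omega\times[0,T],\mu)$ with its Loeb measure. All $\sigma$-algebras on it are taken modulo null sets. We use the following standard facts \cite{Loeb,And,ES}.

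\begin{description}
\item[(L1)] A tight sequence $X_n$ of random elements of a Polish space has a pointwise $\fU$-limit $X=[X_n]$ almost everywhere on $\widehat\Omega$. Its law is the weak $\fU$-limit of their laws. We call $(X_n)$ a \emph{lifting} of $X$.
\item[(L2)] Given sub-$\sigma$-algebras $\cG_n$, the ultraproducts of sets $A_n\in\cG_n$ form a $\sigma$-algebra $[\cG_n]$. A bounded, or finite-valued, $[\cG_n]$-measurable variable has a $\cG_n$-measurable lifting with the same bound, or the same values. Consequently, conditional expectation given $[\cG_n]$ is computed by conditioning a bounded lifting on $\cG_n$.
\end{description}

We need two further tools. The first is the martingale central limit theorem \cite[Theorem~7.1.4]{EK}: continuous vector martingales starting at zero, whose brackets converge in probability to $t$ times the identity for every $t$, converge in law to standard Brownian motion. Our brackets are uniformly Lipschitz in time, so extracting subsequences at rational times gives the same statement along $\fU$.

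The second is the box inequality, which follows from $q$ applications of the Cauchy--Schwarz inequality (see \cite{Gow}). Let $z_0,z_1,\dots,z_q$ be independent, and let $F$ be a function of them with finite moments. For $l=1,\dots,q$, let $|G_l|\le1$ be a function of them that does not depend on $z_l$. Then
\begin{equation}\label{box}
\Big|\E\Big\{F\prod_{l=1}^qG_l\Big\}\Big|^{2^q}\le\E\prod_{e\in\{0,1\}^q}\mathcal C^{|e|}F(z_0,z_1^{e_1},\dots,z_q^{e_q}).
\end{equation}
Here $z_l^0,z_l^1$ are independent copies of $z_l$, and $\mathcal C$ is complex conjugation.

Let $\tau=[t]$ be the limit of the time coordinate, and put
\[
\cF^U_t=[\cG^U_t],\qquad \cF_t=\cF_t^{\DD_0},\qquad \cF_t^-=[\cG^{\DD_0}_{(t-\delta_n)^+}].
\]
Let $\cP^U=[\cP^U_n]$, where $\cP_n^U$ is generated by the sets $A\times(s,T]$ with $A\in\cG^U_s$. We use two versions of this definition. In the \emph{continuous model}, $s$ is arbitrary, so $\cP^U_n$ is the predictable $\sigma$-algebra. In the \emph{held model}, $s$ is a multiple of $\delta_n$. Every statement of this section holds in both models.

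Let $\cS^U$ be generated by the events $A\cap\{\tau>s\}$ with $A\in\cF^U_s$. Rounding $s$ up shows that $\cS^U\subseteq\cP^U$. It is the part of $\cP^U$ that varies slowly in time. For $s\le t$ define
\begin{align*}
\cA^U_{s,t}&=\cF^U_s\vee\bigvee_{V\subsetneq U}\cF^V_t,&
\cB^U_{s,t}&=\cF_s\vee\bigvee_{V\not\supseteq U}\cF^V_t,\\
\cL^U&=\cS^U\vee\bigvee_{V\subsetneq U}\cP^V,&
\cQ^U&=\cF_T\vee\sigma(\tau)\vee\bigvee_{V\not\supseteq U}\cP^V.
\end{align*}
In each line, the left $\sigma$-algebra is contained in the right one. The joins are taken after passing to the limit. In particular, $\cF_t^{\{1\}}\vee\cF_t^{\{2\}}$ is strictly smaller than $\cF_t^{\{1,2\}}$ for $t>0$, as Lemma~\ref{supply} will show.

\begin{lemma}[Locality]\label{local}\
\begin{description}
\item[(1)] An $\cF^U_t$-measurable element independent of $\cA^U_{s,t}$ is independent of $\cB^U_{s,t}$.
\item[(2)] A $\cP^U$-measurable element independent of $\cL^U$ is independent of $\cQ^U$.
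\end{description}
\end{lemma}

\begin{proof}
{\bf (1)} Let $G$ be a product of factors bounded by $1$, one for each $\sigma$-algebra in the join $\cB^U_{s,t}$. It suffices to show that $\hE[G|\cF_t^U]$ is $\cA^U_{s,t}$-measurable.

Lift the factors, and let $G_n$ be the product of the liftings. Conditioning $G_n$ on $\cG^U_t$ amounts to integrating out the sensors outside $U$. An average over $q$ independent samples of those sensors approximates this integral with mean square error at most $1/q$. For each $n$, fix samples that achieve this bound. Freezing the outside sensors turns a $\cG_s^{\DD_0}$-measurable factor into a $\cG_s^U$-measurable one, and a $\cG_t^V$-measurable factor into a $\cG_t^{U\cap V}$-measurable one. Here $U\cap V\subsetneq U$. The limit of the average is thus $\cA^U_{s,t}$-measurable. Let $q\to\infty$.

{\bf (2)} First let $|\Xi|\le1$ be $\cF_T$-measurable, with lifting $\Xi_n$, and put $M_n(t)=\E[\Xi_n|\cG_t^{\DD_0}]$. By orthogonality of martingale increments, rounding $t$ down to a grid of mesh $\delta$ changes $M_n$ by at most $(\delta/T)^{1/2}$ in $L^2(\mu)$. With $\delta=\delta_n$, this shows that $\hE[\Xi|\cP^{\DD_0}]=[M_n]$ in both models. With $\delta$ fixed and then sent to zero, it shows that $[M_n]$ is $\cS^{\DD_0}$-measurable.

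By conditioning first on $\cP^{\DD_0}$, it remains to show that $\hE[G|\cP^U]$ is $\cL^U$-measurable for
\[
G=\one_A\one\{\tau>s\}\prod_{V\not\supseteq U}G_V,
\]
where $A\in\cF_s$ and $|G_V|\le1$ is $\cP^V$-measurable. This $G$ has a $\cP_n^{\DD_0}$-measurable lifting. Conditioning that lifting on $\cP^U_n$ again amounts to integrating out the sensors outside $U$. The sampling argument of (1) applies, and the frozen factors have $\cS^U$-measurable and $\cP^{U\cap V}$-measurable limits.
\end{proof}

\begin{lemma}[New randomness at every level]\label{supply}\
\begin{description}
\item[(1)] For each $U$ there is a uniform $\cP^U$-measurable variable $\vartheta_U$ independent of $\cQ^U$.
\item[(2)] For $U\neq\emptyset$ and $t>0$ there is a uniform $\cF^U_t$-measurable variable $\varrho_{U,t}$ independent of $\cF^-_t\vee\bigvee_{V\subsetneq U}\cF^V_t$.
\end{description}
\end{lemma}

\begin{proof}
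{\bf (1)} Put $\eta^j_n=\delta_n^{-1/2}y^j(\delta_n)$, and define on the circle $\mathbb R/\mathbb Z$
\[
\vartheta_U=\Big[\sqrt n\,t\prod_{j\in U}\eta^j_n \bmod 1\Big].
\]
Rounding $t$ down to a multiple of $\delta_n$ and discarding the first step do not change the limit. Hence $\vartheta_U$ is $\cP^U$-measurable.

Let $m\ne0$ be an integer. We must show that $e^{2\pi \mathrm i m\vartheta_U}$ is orthogonal to products of bounded factors from the $\sigma$-algebras in the join $\cQ^U$. For $U=\emptyset$ the expectation factors into a path part and a time part, and the Riemann--Lebesgue lemma applies. For $U\ne\emptyset$, use \eqref{box} with the variables $t$ and $y^j$, $j\in U$. Each lifted factor omits one of them. The right side of \eqref{box} is
\[
\E\exp\Big\{2\pi\mathrm i m\sqrt n\,(t-\tilde t)\prod_{j\in U}(\eta^j_n-\tilde\eta^j_n)\Big\},
\]
where tildes denote independent copies. The product of differences has a density that does not depend on $n$, so this expectation tends to zero.

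{\bf (2)} Put $\zeta^j_n=\delta_n^{-1/2}(y^j(t)-y^j(t-\delta_n))$ and $\varrho_{U,t}=[n\prod_{j\in U}\zeta^j_n\bmod1]$. Argue in the same way, taking as variables in \eqref{box} the increment paths of $y^j$ on $[t-\delta_n,t]$, $j\in U$.
\end{proof}

\subsection{Phases, Noises and Lotteries}

A \emph{string} is a finite, possibly empty, sequence of independent fair signs. The binary digits of a uniform variable are regarded as signs.

\begin{definition}[Phases and noises]
A \emph{phase system} $\theta=(\theta_U)_U$ consists of strings $\theta_U$ that are $\cP^U$-measurable and independent of $\cQ^U$. Let $\theta_n$ be a lifting whose component at level $U$ is sign-valued and $\cP_n^U$-measurable.

A \emph{character} $w$ is a product of distinct signs of $\theta$, including the empty product $1$. Write $w=\prod_Vw_V$, where $w_V$ collects the signs from $\theta_V$. For $j\in\DD$ define the \emph{noise}
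\[
W_{j,w}=\Big[\int_0^\cdot w(\theta_n(t))\,dy^j(t)\Big]\in C([0,T]).
\]
Its level is $\{j\}\cup\bigcup\{V:w_V\ne1\}$. The vector of all noises of level exactly $U$ is denoted by $W^U$.
\end{definition}

Each integral in this definition is a Brownian motion, so the sequence is tight. The path of $W^U$ up to time $t$ is $\cF^U_t$-measurable. It is also $\cF_t^-$-measurable, since stopping the integrals at $t-\delta_n$ does not change the limit.

\begin{lemma}[Independence of the noises]\label{noise}
For every phase system the following hold.
\begin{description}
\item[(1)] For $w\ne1$ and every interval $I$, $\big[\int_Iw(\theta_n)\,dt\big]=0$. The noises are independent standard Brownian motions.
\item[(2)] The increments of $W^U$ after time $s$ are independent of $\cA^U_{s,T}$.
\end{description}
\end{lemma}

\begin{proof}
{\bf (1)} The limit $\Xi$ of the integrals is $\cF_T$-measurable, and
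\[
\hE\,\Xi^2=T\,\hE\{\Xi\,\one_I(\tau)\,w(\theta)\}.
\]
Choose $V$ maximal under inclusion with $w_V\ne1$. The factor $w_V(\theta_V)$ has mean zero, and all other factors are $\cQ^V$-measurable. Hence $\Xi=0$. A product of two distinct characters is a character other than $1$. So all cross brackets vanish in the limit, and the martingale central limit theorem applies.

{\bf (2)} The process $W^U$ is continuous and adapted to the filtration $(\cA^U_{s,T})_s$. By (1), its quadratic variation is that of standard Brownian motion. By L\'evy's characterization, it suffices to prove that each component $W_{j,w}$ is a martingale in this filtration.

Fix $s<t$. We test $W_{j,w}(t)-W_{j,w}(s)$ against a product $\prod_{l\in U}G_l$ of factors bounded by $1$. For $l\ne j$, $G_l$ is $\cF_T^{U\setminus\{l\}}$-measurable. The factor $G_j$ is the product of an $\cF^U_s$-measurable and an $\cF_T^{U\setminus\{j\}}$-measurable variable. Such products generate $\cA^U_{s,T}$. Apply \eqref{box} to their liftings and to $F=\int_s^tw(\theta_n)\,dy^j$. Take $z_l=y^l$ for $l\in U\setminus\{j\}$, let $z_j$ be the increments of $y^j$ after $s$, and do not duplicate the path of $y^j$ up to $s$.

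The $2^{|U|}$ copies of $F$ are stochastic integrals of signs, in the filtration generated by all copies of the sensors. We claim that their cross brackets tend to zero. The copies then converge to independent centered normal variables. Their moments are bounded, so the right side of \eqref{box} tends to zero, which proves the martingale property.

Two copies with different versions of $z_j$ have bracket zero. Any other two differ in a nonempty set $E\subseteq U\setminus\{j\}$ of sensors. Their bracket over an interval $I$ has the form
\[
\Xi_n=\int_Iw(\theta_n(y))\,w(\theta_n(y^E))\,dr,
\]
where $y^E$ is $y$ with the sensors in $E$ replaced by independent copies. For each $n$, freeze those copies at a value for which the conditional second moment of $\Xi_n$ is at least its mean. Let $\Xi$ be the limit of the frozen variables. The factors $w_V$ with $V\cap E=\emptyset$ occur twice and cancel. Hence
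\[
\hE\,\Xi^2=T\,\hE\Big\{\Xi\,\one_I(\tau)\prod_{V:\ V\cap E\ne\emptyset}w_V(\theta_V)\,\phi_V\Big\},
\]
where $\phi_V$ is a $\cP^{V\setminus E}$-measurable sign.

Since $W_{j,w}$ has level $U$, some $V$ with $w_V\ne1$ meets $E$. Choose a maximal such set $V^*$. No set $V\setminus E$ contains $V^*$. Thus all factors except $w_{V^*}(\theta_{V^*})$ are $\cQ^{V^*}$-measurable, and the expectation is zero. This proves the claim.
\end{proof}

\begin{definition}[Frames and rules]
A \emph{frame} $\fF$ consists of a phase system, a grid $0=t_0<\dots<t_K=T$ containing the pay-off grid, and strings $\lambda_{U,k}$ for $U\ne\emptyset$, $1\le k\le K$, called \emph{lotteries}. We require $\lambda_{U,k}$ to be $\cF^U_{t_k}$-measurable and independent of
\begin{equation}\label{past}
\cA^U_{t_{k-1},t_k}\vee\sigma(\Delta_kW^U),
\end{equation}
where $\Delta_kW^U$ is the whole increment path of $W^U$ on $[t_{k-1},t_k]$. The \emph{format} of a frame is its grid together with the lengths of its strings.

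A \emph{rule} $\gamma$ gives the action of each station $a$, on each event $\{t_k<\tau\le t_{k+1}\}$, as a Borel function of
\[
\theta_U,\qquad W^U|_{[0,t_k]},\qquad\lambda_{U,l}\qquad(U\subseteq S_a,\ l\le k).
\]
It can be applied to any frame of the given format. The resulting joint action is denoted by $\gamma[\fF]$.
\end{definition}

Every format has a \emph{standard frame}, whose strings are the leading digits of the variables $\vartheta_U$ and $\varrho_{U,t_k}$. Indeed, \eqref{past} is contained in the $\sigma$-algebra of Lemma~\ref{supply}(2). This containment holds for any phase system and any grid containing $t_k$. Hence standard lotteries remain lotteries when phases are added and the grid is refined.

A \emph{limit profile} is a joint action $u$ whose component $u^a$ is $\cP^{S_a}$-measurable for each $a$. Every $\gamma[\fF]$ is a limit profile. For any $\cP^{\DD_0}$-measurable joint action $u$, put $\hJ(u)=\lim_\fU J(u_n)$, where $u_n$ is a predictable lifting. By \eqref{lip} this does not depend on the lifting, and
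\begin{equation}\label{hlip}
|\hJ(u)-\hJ(u')|\le C\,\hP(u\ne u')^{1/2}.
\end{equation}

\begin{lemma}[Invariance of the costs]\label{law}\
\begin{description}
\item[(1)] The noises and lotteries of a frame are mutually independent.
\item[(2)] Let $\theta$ be a phase system and $(t_k)$ a grid containing the pay-off grid. Suppose that $u=\Gamma_k(\theta)$ on $\{t_k<\tau\le t_{k+1}\}$, where $\Gamma_k$ is an $\cF_{t_k}$-measurable random map from values of $\theta$ to joint actions. Then $\hJ(u)$ is determined by the joint law of the $\Gamma_k$ and the noises.
\end{description}
In particular, $\hJ(\gamma[\fF])$ depends only on the rule and the format, and is the same in both models.
\end{lemma}

\begin{proof}
{\bf (1)} By Lemma~\ref{noise}(2) and the definition of a lottery, the pair $(\Delta_kW^U,\lambda_{U,k})$ has independent components and is independent of $\cA^U_{t_{k-1},t_k}$. By Lemma~\ref{local}(1), it is independent of $\cB^U_{t_{k-1},t_k}$. List the pairs by increasing $k$, and for each $k$ by increasing $|U|$. All pairs preceding $(U,k)$ are $\cB^U_{t_{k-1},t_k}$-measurable, which proves (1).

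{\bf (2)} For each joint action $\xi$, expand $\one\{\Gamma_k(\cdot)=\xi\}=\sum_wc_w\,w(\cdot)$ in characters. The coefficients $c_w$ are functions of $\Gamma_k$. Lift the finite-valued $\Gamma_k$ to $\cG^{\DD_0}_{t_k}$-measurable maps $\Gamma_{k,n}$. Then $\Gamma_{k,n}(\theta_n)$ is a predictable lifting of $u$ on this cell, and the lifted coefficients can be taken outside the integrals. By Lemma~\ref{noise}(1), the cell contributes
\[
c_1\,(t_{k+1}-t_k)\qquad\text{and}\qquad\sum_wc_w\big(W_{j,w}(t_{k+1})-W_{j,w}(t_k)\big)
\]
to the entries of $[Z(u_n)]$. Finally, $\hJ^i(u)=\hE\,\Psi^i([Z(u_n)])$.
\end{proof}

\subsection{The Representation Theorem}

We use the conditional quantile transform in the following form.

\begin{lemma}[Independent complement]\label{compl}
Let $\cL\subseteq\mathcal H$ be $\sigma$-algebras, and suppose that some uniform $\mathcal H$-measurable variable $\varrho$ is independent of $\cL$. Let $b$ be finite-valued and $\mathcal H$-measurable, and let $\cX\subseteq\mathcal H$ be countably generated. Then there is a uniform $\mathcal H$-measurable variable $\upsilon$, independent of $\cL\vee\sigma(b)$, such that $\cX\subseteq\cL\vee\sigma(b,\upsilon)$.
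\end{lemma}

\begin{proof}
Let $X$ be a real random variable generating $\cX\vee\sigma(\varrho)$. Its conditional law given $\cL$ has no atoms. Since $b$ is finite-valued, the same holds given $\cL\vee\sigma(b)$. Let $F$ be the latter conditional distribution function, and put $\upsilon=F(X)$. Then $\upsilon$ is conditionally uniform, and $X=F^{-1}(\upsilon)$ almost surely.
\end{proof}

\begin{theorem}[Representation of limit profiles]\label{rep}
In either model of an elementary game, let $u$ be a limit profile and $\eps>0$. Let $\fF$ be a standard frame whose strings at levels containing $0$ are empty. Then one can refine its grid, and append signs to its phases and lotteries at levels $U\subseteq\DD$, to obtain a frame $\fE$ and a rule $\gamma$ with
\[
\hP(u\ne\gamma[\fE])\le\eps.
\]
\end{theorem}

\begin{proof}
{\bf Phases.} For $U\subseteq\DD$, let $\cX^U\subseteq\cP^U$ initially be generated by the $u^a$ with $S_a=U$. Treat these levels in order of decreasing size. At level $U$, apply Lemma~\ref{compl} to $\cL^U\subseteq\cP^U$, with $\varrho=\vartheta_U$ and $b=\theta_U$, the phase of $\fF$. This gives a uniform variable $\theta'_U$ with
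\[
\cX^U\subseteq\cL^U\vee\sigma(\theta_U,\theta'_U).
\]
Only countably many events of each $\cP^V$, $V\subsetneq U$, are needed for this inclusion. Add them to $\cX^V$, which remains countably generated, and continue. The pair $(\theta_U,\theta'_U)$ is independent of $\cL^U$, and hence of $\cQ^U$ by Lemma~\ref{local}(2).

When all levels have been treated, induction on $|U|$ gives
\[
\cX^U\subseteq\cS^U\vee\sigma(\theta_V,\theta'_V:V\subseteq U).
\]
So, outside an event of arbitrarily small probability, $u^a$ is a function of the $\theta_V$ and finitely many digits of the $\theta'_V$, $V\subseteq S_a$, and of finitely many events $A\cap\{\tau>s\}$ with $A\in\cF^{S_a}_s$. Append these digits to the phases, which gives a phase system $\bar\theta$. Add the times $s$ to the grid, and call the new grid $(t_k)$. Outside an event of probability $\eps/2$, we then have
\begin{equation}\label{slow}
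u^a=g^a_k\big(\chi^a_k,(\bar\theta_V)_{V\subseteq S_a}\big)\quad\text{on }\{t_k<\tau\le t_{k+1}\}
\end{equation}
for all $a,k$. Here $g^a_k$ is deterministic, and $\chi^a_k$ is finite-valued and $\cF^{S_a}_{t_k}$-measurable.

{\bf Lotteries.} Let $W^U$ now denote the noises of $\bar\theta$. Let $\lambda_{U,k}$ be the lottery of $\fF$ at time $t_k$, taken to be empty at the new grid points. Since $\fF$ is standard, $\varrho_{U,t_k}$ and $\lambda_{U,k}$ are independent of \eqref{past}, formed with the new grid and the new noises.

Let $\cX^U_k\subseteq\cF^U_{t_k}$ initially be generated by the $\chi^a_k$ with $S_a=U$. Treat the pairs $(U,k)$ with $\emptyset\ne U\subseteq\DD$ and $k\ge1$ by decreasing $k$, and for each $k$ by decreasing $|U|$. At $(U,k)$, apply Lemma~\ref{compl} with $\mathcal H=\cF^U_{t_k}$, with $\cL$ equal to \eqref{past}, and with $b=\lambda_{U,k}$. This gives a uniform variable $\lambda'_{U,k}$ with
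\[
\cX^U_k\subseteq\cA^U_{t_{k-1},t_k}\vee\sigma(\Delta_kW^U,\lambda_{U,k},\lambda'_{U,k}).
\]
Add the countably many events needed from $\cF^U_{t_{k-1}}$ to $\cX^U_{k-1}$, and those needed from $\cF^V_{t_k}$ to $\cX^V_k$, for $V\subsetneq U$.

The $\sigma$-algebras $\cF_0^U$ and $\cF^\emptyset_t$ are trivial. Induction in the opposite order therefore shows that $\chi^a_k$ is a Borel function of
\[
W^U|_{[0,t_k]},\qquad\lambda_{U,l},\qquad\lambda'_{U,l}\qquad(U\subseteq S_a,\ l\le k).
\]
Outside an event of probability $\eps/2$, finitely many digits of each $\lambda'_{U,l}$ suffice. Append them to $\lambda_{U,l}$. The extended strings are independent of \eqref{past} by construction, so we obtain a frame $\fE$. Substitution in \eqref{slow} gives the rule.
\end{proof}

\section{Existence and Convergence of Approximate Equilibria}\label{results}

We now compare the two models. The first theorem does not require private sensors.

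\begin{theorem}[Transfer from sampled games to continuous time]\label{transfer}
Let Assumptions~\ref{main} hold, with arbitrary sensor sets $S_a$. For every $\eps>0$ there is $n_0$ such that, for all $n\ge n_0$ and all $u\in\UU_n$, there is $u^*\in\UU$ with
\[
|J(u^*)-J(u)|\le\eps,\qquad R(u^*)\le R_n(u)+\eps.
\]
\end{theorem}

\begin{proof}
We may assume that the game is elementary. Suppose that, for some $\eps$ and infinitely many $n$, there is $u_n\in\UU_n$ for which no such $u^*$ exists. Choose $\fU$ to contain this set of indices, and choose $u_n\in\UU_n$ arbitrarily for the other $n$. Then $u=[u_n]$ is a limit profile of the held model. Put $r=\lim_\fU R_n(u_n)$. Fix $0<\kappa<\eps/3$, and put $\eta=(\kappa/C)^2$, with $C>0$ as in \eqref{hlip}.

{\bf Step 1: the new profile.} Apply Theorem~\ref{rep} in the held model, starting from a frame with empty strings. This gives a frame $\fF$, with empty strings at levels containing $0$, and a rule $\gamma$ with $\hP(u\ne\gamma[\fF])\le\eta$.

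Let $\fF^*$ be the standard frame of the same format in the continuous model, and put $u^*=\gamma[\fF^*]$. By Lemma~\ref{law} and \eqref{hlip},
\begin{equation}\label{same}
|\hJ(u^*)-\hJ(u)|\le\kappa.
\end{equation}
Lift $u^*$, station by station, to profiles $u^*_n\in\UU$.

{\bf Step 2: representing a deviation.} Fix a player $i$. Choose $v_n\in\UU^i$ whose cost against $u_n^{*,-i}$ is within $1/n$ of the infimum, and put $v=[v_n]$. Apply Theorem~\ref{rep} in the continuous model to $(v,u^{*,-i})$, starting from $\fF^*$. This gives an extension $\fE^*$ of $\fF^*$, and a rule $\beta$ for the stations of player $i$, with
\begin{equation}\label{dev}
\hP(v\ne\beta[\fE^*])\le\eta.
\end{equation}
The phase signs, noises and lottery signs of $\fF^*$ are among those of $\fE^*$. Hence $u^*$ is given by the same functions $\gamma$ on $\fE^*$.

{\bf Step 3: copying the deviation into the held model.} Let $s_1$ be the first positive grid point of $\fE^*$. Match each sign of $\fF^*$ with the corresponding sign of $\fF$. Match the appended phase signs of $\fE^*$ with distinct digits of $\vartheta_{\{0\}}$, and the appended lottery signs with distinct digits of $\varrho_{\{0\},s_1}$.

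Add the first group of digits to $\fF$ as its phase at level $\{0\}$. Add the second group as its first lottery at level $\{0\}$. Keep the grid of $\fF$. We check that the result is a frame. Every new noise has a level containing $0$. Thus $W^U$ is unchanged for $U\subseteq\DD$, and the old lotteries still satisfy their independence condition. For the new lottery, the $\sigma$-algebra \eqref{past} is trivial, because no noise has level $\{0\}$.

Matching the phase signs also matches characters, and hence noises. By Lemmas~\ref{noise}(1) and~\ref{law}(1), the matched noises and lottery signs have the same joint law in the two models.

Let $\bar v$ be obtained by applying the functions $\beta$, on the grid of $\fE^*$, to the matched variables of the held model. On a cell with left endpoint $s$, the noise paths and lottery signs used by station $a$ are $\cF_s^{S_a\cup\{0\}}$-measurable. Indeed, no lottery is used when $s<s_1$. Thus $\bar v^a$ is $\cP^{S_a\cup\{0\}}$-measurable. Lemma~\ref{law}(2), applied on the grid of $\fE^*$, gives
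\begin{equation}\label{equal}
\hJ^i(\beta[\fE^*],u^{*,-i})=\hJ^i(\bar v,\gamma[\fF]^{-i}).
\end{equation}

{\bf Step 4: using the sampled regret.} Lift each $\bar v^a$ to $\cP_n^{S_a\cup\{0\}}$-measurable processes $\bar v^a_n$, which are constant on the steps. The spare sensor and the Brownian bridges between consecutive sampling instants are jointly independent of the samples of $y^1,\dots,y^d$. Freezing them turns $\bar v_n$ into an element of $\UU^i_n$. They are not used by $u_n^{-i}$, and they enter $J_n$ only through $\bar v_n$. Averaging over the frozen values and using \eqref{round}, we obtain
\[
\hJ^i(\bar v,u^{-i})\ge\hJ^i(u)-r.
\]
Together with \eqref{hlip} and \eqref{same}--\eqref{equal}, this yields
\begin{align*}
\hJ^i(v,u^{*,-i})&\ge\hJ^i(\bar v,\gamma[\fF]^{-i})-\kappa\ge\hJ^i(\bar v,u^{-i})-2\kappa\\
&\ge\hJ^i(u)-r-2\kappa\ge\hJ^i(u^*)-r-3\kappa.
\end{align*}
This holds for each of the finitely many players, so $\lim_\fU R(u^*_n)\le r+3\kappa$. In view of \eqref{same}, $u_n^*$ satisfies both required inequalities for a set of indices belonging to $\fU$. This contradicts the choice of $u_n$.
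\end{proof}

\begin{theorem}[Existence of approximate Nash equilibria]\label{exist}
Let Assumptions~\ref{main} hold, with arbitrary sensor sets $S_a$ and any partition of the stations among the players. Let $\eps>0$.
\begin{description}
\item[(1)] If Assumptions~\ref{private} hold, there is a pure profile $u\in\UU$ with $R(u)\le\eps$. For every sufficiently large $n$, such a profile can be found in $\UU_n$.
\item[(2)] Without Assumptions~\ref{private}, there is an $\eps$-Nash equilibrium in mixed strategies.
\end{description}
\end{theorem}

\begin{proof}
Lemma~\ref{nash} and Theorem~\ref{transfer} give a profile with regret at most $\eps/2$. Lemma~\ref{dense} gives sampled versions with regret at most $\eps$. For (2), apply (1) to the game with the extra private sensors.
\end{proof}

\begin{corollary}[Convergence of equilibrium pay-offs]\label{payoffs}
Under Assumptions~\ref{main}, the following are equivalent for $z\in\mathbb R^N$.
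\begin{description}
\item[(1)] There are $u_n\in\UU$ with $R(u_n)\to0$ and $J(u_n)\to z$.
\item[(2)] There are $u_n\in\UU_n$, $n\ge1$, with $R_n(u_n)\to0$ and $J(u_n)\to z$.
\item[(3)] Statement (2) holds along a subsequence.
\end{description}
If Assumptions~\ref{private} also hold, the set of such $z$ is nonempty and compact.
\end{corollary}

\begin{proof}
Lemma~\ref{dense} and a diagonal choice show that (1) implies (2), which implies (3). Theorem~\ref{transfer} shows that (3) implies (1). The costs are bounded on $\UU$, and the set defined by (1) is closed. Under Assumptions~\ref{private} it is nonempty by Theorem~\ref{exist}.
\end{proof}

\begin{remark}[Limits of the statement]
One cannot take $\eps=0$. For one player with $dx=u\,dt$, $u\in\{-1,1\}$, $x_0=0$ and running cost $x^2$, the infimum $0$ is attained by no pure or mixed strategy.

Nor can Assumptions~\ref{private} be dropped from part (1) of Theorem~\ref{exist}. Suppose that two players read the same sensors, have actions in $\{-1,1\}$, and have running costs $\ell^1=-\ell^2=u^1u^2$ and no terminal costs. Against a pure strategy, either player can obtain the cost $-T$. Hence $R\ge T$ on $\UU$.
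\end{remark}

\section{Conclusions and Future Work}\label{concl}

Under Assumptions~\ref{main}, games among teams have approximate mixed Nash equilibria for every fixed pattern of instantaneous sensor sharing. The limits of their approximate equilibrium pay-offs agree with those of the sampled games. Girsanov's transformation is what allows the decomposition of Section~\ref{limit}, since it makes the sensors independent under one measure for all strategies.

We have not resolved the following questions.

\begin{description}
\item[(F1)] The proof is not quantitative. It gives no bound on $n_0$ in Theorem~\ref{transfer}.
\item[(F2)] The delayed and nonnested information structures of \cite[Remark~6]{CA} are not covered. With delays, the representation would have to record when each phase becomes known to each station.
\item[(F3)] We do not treat stations that read arbitrary linear combinations of the sensors. This excludes general correlations between the noises of different stations.
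\end{description}

\end{document}
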